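# Recovering the observation window from sojourn functionals of Gaussian random fields with long memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian random field, homogeneous and isotropic in space and stationary in time, is observed on an unknown convex body $K\subset\mathbb R^d$, $d\ge2$. Only its sojourn functional at one level is recorded. We ask whether this scalar signal determines $K$. Moments of order at most $d$ do not suffice in general. Suppose, however, that the covariance is nonnegative and separable, that its spatial factor has a spectral density, and that its temporal factor is regularly varying with index $-\alpha\in(-1,0)$. We prove that one infinite trajectory then determines $K$ up to congruence almost surely, even if the level, the dimension and the covariance are unknown. For local functionals of Hermite rank $m\ge3$, with $m\alpha<1$, the non-central limit process alone determines $K$ up to similarity. We also recover $K$ for two non-separable Gneiting families with long memory, when the covariance and the level are known and one exceptional parameter relation is excluded.

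## 1 Introduction

The area of the region where a random surface exceeds a threshold is one of its simplest geometric summaries. When the surface evolves in time and is seen through a fixed window, this area is a real-valued signal which records no locations. Its time integral is the sojourn functional.

Under long-range dependence (LRD) in time, the limit theory of such functionals builds on Dobrushin and Major [5] and Taqqu [19]. Marinucci, Rossi and Vidotto [16] treat the sphere. Leonenko and Ruiz-Medina [11] treat a fixed convex body $K\subset\mathbb R^d$, obtaining a reduction theorem, Gaussian limits, and a Rosenblatt-type limit which depends on $K$. Growing windows are studied in Leonenko and Ruiz-Medina [12], Leonenko, Maini, Nourdin and Pistolato [9, 10], and Ruiz-Medina [17]. In these works the window is given. Here we ask whether the sojourn functional determines the window.

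The variance formulas of [11] suggest a negative answer. They involve $K$ only through its volume and the distribution of the distance between two random points, which is expressed there by the chord length distribution. Answering a question of Blaschke, Mallows and Clark [15] found non-congruent convex polygons sharing these data. Positive results are known for generic polygons (Waksman [20]), and for the planar covariogram (Averkov and Bianchi [2]), which contains directional information that isotropy removes.

We show that the full law does determine every convex body, with no smoothness or genericity assumption, for the two types of covariance considered in [11]. For separable covariances with a spatial spectral density and regularly varying long memory, Theorem 1 lists all coincidences between laws of local functionals, provided that the transformation is not a polynomial of degree at most two. Theorem 2 applies this to sojourn functionals. Theorem 3 concerns non-central limits of rank at least three. Theorem 4 covers two Gneiting families with known parameters in the long-memory range, apart from one exceptional relation.

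Two earlier results are close to our method. Assaad [1] shows that the mixed moments of a polynomial in finitely many Gaussian variables, evaluated on suitably correlated copies, determine it up to an orthogonal map. In our problem the functional depends on infinitely many variables, and the correlations can be neither chosen nor assumed known. Moreover, $n$ observation times supply only $n-1$ parameters for $\binom n2$ correlations. In graph theory, a finite graph with nonsingular adjacency matrix is determined by homomorphism counts from graphs of maximum degree three; see Maehara [14] for this fact and an extension. Proposition 1 is a continuous counterpart for regular graphs. The device of replacing an edge by a linear combination of paths comes from Lovász and Szegedy [13] and Borgs, Chayes and Lovász [3]. Our main new step is an induction which extracts every graph integral from the large-lag behaviour of cumulants, without regularity assumptions on the slowly varying factor.

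Section 2 contains the geometric results, including bodies that moments of order at most $d$ cannot distinguish. The identification theorem is proved in Section 3 and applied to sojourn functionals in Section 4. Section 5 treats limit processes and Gneiting covariances. Section 6 discusses what remains open.

## 2 Geometric probability

Let $K\subset\mathbb R^d$ and $K'\subset\mathbb R^{d'}$, $d,d'\ge2$, be compact convex sets with nonempty interior. We write $|K|$ for volume and $\mathcal D(K)$ for diameter. A prime always marks an object attached to $K'$.

A *graph* on $n$ vertices is an array $g=(g_{ij})_{1\le i<j\le n}$ of nonnegative integers. Thus multiple edges are allowed and loops are not. Put $|g|=\sum g_{ij}$ and $g!=\prod g_{ij}!$. The graph is *simple* if all $g_{ij}\le1$, and *$q$-regular* if every vertex has degree $q$. Let $\theta_q$ consist of two vertices joined by $q$ edges.

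For a continuous symmetric kernel $W$ on $K$, and a measure $\mu$ on $K$ with positive continuous density, define
$$I(g)=\int_{K^n}\prod_{i<j}W(x_i,x_j)^{g_{ij}}\,\mu(dx_1)\cdots\mu(dx_n).\tag{1}$$
Unless stated otherwise, $\mu$ is Lebesgue measure. We identify kernels with operators on $L^2(\mu)$. Operator powers are written $W^j$, and pointwise powers $W^{[j]}$.

If the kernel on a single edge is varied, (1) is a bounded linear functional of that kernel in Hilbert–Schmidt norm. We combine this observation with the polynomials
$$p_k(s)=1-(1-s^2/R^2)^k,$$
which have no constant term. The number $R$ is always chosen larger than the norms of the operators concerned, for both bodies. If $Y$ is compact and self-adjoint, the spectral theorem gives $\|p_k(Y)\|\le1$. It also gives $p_k(Y)\to\mathrm{Id}$ strongly when $Y$ is injective, and $Yp_k(Y)\to Y$ in Hilbert–Schmidt norm when $Y$ is Hilbert–Schmidt.

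The first lemma is a version of Gromov's reconstruction theorem [7]. We say that $W$ *separates points* if $W(x,\cdot)\ne W(y,\cdot)$ for $x\ne y$.

**Lemma 1.** *If $W,W'$ separate points and $I(g)=I'(g)$ for every graph, there is a homeomorphism $f:K\to K'$ with $W'(f(x),f(y))=W(x,y)$ for all $x,y$.*

*Proof.* The one-vertex graph shows that $\mu,\mu'$ have the same mass. Let $(P_i)$ and $(P_i')$ be i.i.d. samples from the normalized measures. The bounded arrays $(W(P_i,P_j))_{i<j}$ and $(W'(P_i',P_j'))_{i<j}$ have equal moments, hence equal laws. Couple the samples so that the arrays coincide, and fix a realization in which both samples are dense.

The metric $\varrho(x,y)=\max_z|W(x,z)-W(y,z)|$ is continuous, so it induces the usual topology on the compact set $K$. By density,
$$\varrho(P_i,P_j)=\sup_{k\ne i,j}|W(P_i,P_k)-W(P_j,P_k)|=\varrho'(P_i',P_j').$$
Hence $P_i\mapsto P_i'$ extends to an isometry of $(K,\varrho)$ onto $(K',\varrho')$. The identity between the kernels extends by continuity. ∎

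**Definition.** A function $S:[0,\infty)\to[0,1]$ is *admissible* if $x\mapsto S(\|x\|)$ is the Fourier transform of a probability density on $\mathbb R^d$. The pairs $(K,S)$ and $(K',S')$ are *similar* if $d=d'$ and, for some $\ell>0$, the body $K'$ is congruent to $\ell K$ and $S'(\ell z)=S(z)$ for $0\le z\le\mathcal D(K)$.

For admissible $S$ we take $W(x,y)=S(\|x-y\|)$. Then $S(0)=1$, $S(z)<1$ for $z>0$, and every $I(g)$ is positive. Each $W^{[j]}$, $j\ge1$, is a positive trace class operator. It is also injective. Indeed, $\langle h,W^{[j]}h\rangle$ is the integral of $|\widehat{h\mu}|^2$ against a probability density, and the real-analytic function $\widehat{h\mu}$ can vanish on a set of positive measure only if $h=0$.

**Lemma 2.** *Let $S,S'$ be admissible. If a homeomorphism $f:K\to K'$ satisfies $S'(\|f(x)-f(y)\|)=S(\|x-y\|)$, then $(K,S)$ and $(K',S')$ are similar.*

*Proof.* Only countably many values are taken by $S$ or $S'$ on a whole nondegenerate interval. Since $S$ is continuous and nonconstant near zero, there are $r_k\downarrow0$ for which $S(r_k)$ is not such a value.

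For $r$ below the inradius, the set $\{(x,y)\in K^2:\|x-y\|=r\}$ is connected: translate a pair until $x$ is the centre of a fixed inscribed ball, then rotate $y$. On this set, with $r=r_k$, the distance $\|f(x)-f(y)\|$ ranges over an interval where $S'=S(r_k)$. It is therefore a constant $r_k'>0$. By uniform continuity, $r_k'\to0$. The same argument shows that, for large $k$, the map $f^{-1}$ sends pairs at distance $r_k'$ to pairs at distance $r_k$.

Walking along segments in steps of length $r_k$, respectively $r_k'$, we obtain
$$\|f(x)-f(y)\|\le\frac{r_k'}{r_k}\|x-y\|+o(1),\qquad \|x-y\|\le\frac{r_k}{r_k'}\|f(x)-f(y)\|+o(1).$$
Any limit point $\ell$ of $r_k'/r_k$ thus lies in $(0,\infty)$ and satisfies $\|f(x)-f(y)\|=\ell\|x-y\|$. Such a map extends to a similarity between the affine hulls. ∎

**Proposition 1.** *Let $S,S'$ be admissible, $q\ge3$ and $c,c'>0$. If $c^nI(g)=(c')^nI'(g)$ for every connected $q$-regular graph, where $n$ is its number of vertices, then $(K,S)$ and $(K',S')$ are similar.*

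*Proof.* Take $\mu=c\,dx$ and $\mu'=c'dx$. Since (1) factorizes over components, $I=I'$ on all $q$-regular graphs.

*Step 1: a positive eigenfunction.* Put $U=W^{[q-1]}$, $B=W^{1/2}UW^{1/2}$ and $\lambda=\|B\|$. For $j\ge2$, the trace of $B^j$ is the integral (1) of a cycle with edge multiplicities alternately $1$ and $q-1$. This graph is $q$-regular, so $\lambda=\lim(\operatorname{Tr}B^j)^{1/j}=\lambda'$.

The kernel of $WU$ is nonnegative, and positive near the diagonal. By convexity, some power of $WU$ has a strictly positive kernel. Jentzsch's theorem [8] states that the spectral radius of an operator with a continuous strictly positive kernel on $K$ is a simple eigenvalue, with a strictly positive continuous eigenfunction. Now $WU$ and $B$ have the same nonzero spectrum, $W^{1/2}$ is injective, and $WUW^{1/2}=W^{1/2}B$. Hence $\lambda$ is a simple eigenvalue of the positive operator $B$, with a unit eigenvector $e$ such that $v=W^{1/2}e$ is continuous and strictly positive. Consequently, in Hilbert–Schmidt norm,
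$$\lambda^{-j}W(UW)^j=W^{1/2}(B/\lambda)^jW^{1/2}\longrightarrow v\otimes v.\tag{2}$$

*Step 2: degrees at most $q$.* Let $\widetilde I$ denote (1) for
$$\widetilde W(x,y)=\frac{W(x,y)}{v(x)v(y)},\qquad\widetilde\mu=v^q\mu.$$
Let $g$ have maximum degree at most $q$. Take two copies of $g$, and join each vertex $i$ to its copy by $q-\deg i$ new paths with multiplicities $1,q-1,1,\dots,q-1,1$. The resulting graph is $q$-regular, and each path carries a kernel $W(UW)^j$. Applying (2) to one path at a time gives $\widetilde I(g)^2=\widetilde I'(g)^2$. Both integrals are positive, so they are equal.

*Step 3: all degrees.* We prove $\widetilde I(g)=\widetilde I'(g)$ by induction on $\sum_i(\deg i-3)_+$. Step 2 covers the value zero. Otherwise, split a vertex of degree $r\ge4$ into two vertices carrying $2$ and $r-2$ of its edges, and join them by a path of length $j\ge1$. The induction hypothesis applies to the new graph.

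With the remaining variables fixed, this operation replaces an inner product $\langle F_1,F_2\rangle$ in $L^2(\widetilde\mu)$ by $\langle F_1,\widetilde W^jF_2\rangle$, where $F_1,F_2$ are uniformly bounded. The operator $\widetilde W$ is injective. Forming the combinations $p_k(\widetilde W)$ and using dominated convergence completes the induction.

*Step 4: reconstruction.* If $\widetilde W(x,\cdot)=\widetilde W(y,\cdot)$, evaluation at $x$ and $y$ gives $W(x,y)=v(x)/v(y)=v(y)/v(x)$. Then $W(x,y)=1$, so $x=y$. Lemma 1 therefore gives a homeomorphism $f$ preserving $\widetilde W$. Since $\widetilde W(x,x)=v(x)^{-2}$, we have $v'\circ f=v$. Thus $f$ preserves $W$, and Lemma 2 applies. ∎

The next example combines the rearrangement of boundary pieces in Mallows and Clark [15] with a parity obstruction of the kind used by Cai, Fürer and Immerman [4].

**Proposition 2.** *For every $d\ge2$ there are non-congruent convex bodies $K^\pm\subset\mathbb R^d$ of equal volume for which the distance matrices of $d$ independent uniform points have the same law.*

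*Proof.* Let $\mathcal B$ be the closed unit ball, and let $\sigma\in\{\pm1\}^d$ act by changing signs of coordinates. Put $\sigma_0=\sigma_1\cdots\sigma_d$. Choose distinct unit vectors $v_0,\dots,v_d$ with positive coordinates. Choose distinct $h_0,\dots,h_d<1$ so close to $1$ that the caps $\{x\in\mathcal B:\langle x,\sigma v_j\rangle>h_j\}$ have disjoint closures and miss the coordinate axes. Let $E_j^\pm$ be the union of the caps with index $j$ and $\sigma_j=\pm1$, and set
$$K^\pm=\mathcal B\setminus(E_0^\pm\cup E_1^+\cup\dots\cup E_d^+).$$

Integrate a bounded function of the distances over $(K^\pm)^d$, expanding each indicator as $1_{\mathcal B}-1_{E_0^\pm}-\sum_{j\ge1}1_{E_j^+}$. Terms not involving $E_0^\pm$ agree. A term involving $E_0^\pm$ omits some $E_j^+$ with $j\ge1$. Reflection in the $j$th coordinate exchanges $E_0^+$ and $E_0^-$ and preserves the other sets in that term. Hence the integrals agree.

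The smallest ball containing either body is $\mathcal B$, so a congruence between them is an orthogonal map. For $j\ge1$ it permutes the flat faces at distance $h_j$ from the origin. The sum of their outer unit normals is a positive multiple of the $j$th basis vector. The map is therefore the identity, although $K^+\ne K^-$. ∎

## 3 Identification theorems for spatiotemporal random fields with LRD in time

**Condition 1.** The field $Z(x,t)$, $x\in\mathbb R^d$, $t\in\mathbb R$, is centred, Gaussian, measurable and mean-square continuous, with
$$\mathbb E[Z(x,t)Z(y,s)]=C(\|x-y\|,|t-s|)\ge0,\qquad C(0,0)=1.$$
Moreover, $C(z,\tau)\to0$ as $\tau\to\infty$, uniformly for bounded $z$.

**Condition 2.** We have $C(z,\tau)=S(z)\rho(\tau)$, where $S$ is admissible and $\rho$ is regularly varying at infinity with index $-\alpha$, $0<\alpha<1$.

The Gaussian, Matérn and Cauchy spatial covariances are all admissible.

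Let $\phi$ be the standard normal density and $H_q$ the Hermite polynomials. For $G\in L^2(\phi)$ put $G_q=\int GH_q\phi$. The Hermite rank of a nonconstant $G$ is the least $m\ge1$ with $G_m\ne0$. We consider the local functionals
$$\mathcal A(t)=\int_KG(Z(x,t))\,dx,\qquad A_T=\int_0^T\mathcal A(t)\,dt.$$
As $\mathcal A$ is mean-square continuous, the law of $(A_T)_{T\ge0}$ determines the finite-dimensional distributions of $\mathcal A$.

For $0<t_1<\dots<t_n$, write $t_{ij}=t_j-t_i$ and $\mathbf t^{-e}=\prod_{i<j}t_{ij}^{-e_{ij}}$. The next lemma is an asymptotic form of the Kibble–Slepian formula [18].

**Lemma 3.** *Assume Condition 1 and fix $n\ge2$. For large $T$, the joint cumulant $\kappa_n(T)$ of $\mathcal A(Tt_1),\dots,\mathcal A(Tt_n)$ exists. For every integer $D\ge0$,*
$$\kappa_n(T)=\sum_{\substack{g\text{ connected}\\|g|\le D}}\frac{\prod_iG_{\deg i}}{g!}\int_{K^n}\prod_{i<j}C(\|x_i-x_j\|,Tt_{ij})^{g_{ij}}\,dx+O(\epsilon_T^{D+1}),\tag{3}$$
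*where $\epsilon_T=\max_{i<j}\sup_{z\le\mathcal D(K)}C(z,Tt_{ij})$.*

*Proof.* Let $\phi_r$ be the density of a Gaussian vector $\xi$ with standard marginals and correlations $r_{ij}$. For $r$ near zero, $\phi_r(z)$ and each of its derivatives in $r$ are bounded by a constant times $e^{-3\|z\|^2/8}$. By Cauchy–Schwarz, $\int|G(z)|e^{-3z^2/8}dz<\infty$. Hence $\mathbb E\prod_iG(\xi_i)$ is smooth near $r=0$.

The identity $\partial\phi_r/\partial r_{ij}=\partial^2\phi_r/\partial z_i\partial z_j$ shows that the Taylor coefficient of $\prod r_{ij}^{g_{ij}}$ is $\prod_iG_{\deg i}/g!$. These coefficients factorize over components, so passing to the cumulant retains exactly the connected graphs. Integrating Taylor's formula over $K^n$ gives (3). ∎

**Lemma 4.** *Suppose that $\sum_{e\in\mathcal E}c_e\mathbf t^{-e}=0$ for all $0<t_1<\dots<t_n$, where $\mathcal E$ is a finite set of real arrays. If no other member of $\mathcal E$ differs from $e^*\in\mathcal E$ by an integer array, then $c_{e^*}=0$. This holds in particular if all arrays are nonnegative, have the same sum, and $e^*$ has entries in $[0,1)$.*

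*Proof.* Continue the identity analytically in $\mathbb C^n\setminus\bigcup_{i<j}\{t_i=t_j\}$. A loop winding once around $\{t_i=t_j\}$, and around no other of these hyperplanes, multiplies $\mathbf t^{-e}$ by $\exp(-2\pi\mathrm i\,e_{ij})$. Therefore
$$\sum_ec_e\mathbf t^{-e}\exp(-2\pi\mathrm i\langle k,e\rangle)=0$$
for every integer array $k$. Linear independence of characters gives $c_{e^*}=0$. In the special case, an array congruent to $e^*$ dominates it entrywise and has the same sum, so it equals $e^*$. ∎

**Remark 1.** The monomials $\mathbf t^{-\alpha g}$ need not be linearly independent. For $\alpha=1/2$, the identity $(t_{12}t_{23})^{-1}=(t_{12}t_{13})^{-1}+(t_{13}t_{23})^{-1}$ relates three graphs. Also, the slowly varying factor in one term of (3) can produce corrections larger than all later terms. Thus we cannot simply compare coefficients in (3).

### 3.1 Identification theorem

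**Theorem 1.** *Let $Z,Z'$ satisfy Conditions 1 and 2, with $d,d'\ge2$. Let $G,G'\in L^2(\phi)$, where $G$ is not a.e. equal to a polynomial of degree at most two. The processes $(A_T)_{T\ge0}$ and $(A_T')_{T\ge0}$ have the same law if and only if:*

1. *$(K,S)$ and $(K',S')$ are similar;*
2. *$\rho=\rho'$;*
3. *$|K'|G'(z)=|K|G(\varepsilon z)$ a.e., for some $\varepsilon\in\{\pm1\}$.*

*Proof.* Sufficiency follows from a change of variables and the symmetry $Z\mapsto-Z$. Assume now that the laws agree.

*Step 1: the ranks agree.* We have
$$\operatorname{Cov}(\mathcal A(0),\mathcal A(\tau))=\sum_{q\ge1}\frac{G_q^2I(\theta_q)}{q!}\rho(\tau)^q.\tag{4}$$
Thus $G'$ is nonconstant. If $m,m'$ are the ranks, then $\rho^m/(\rho')^{m'}$ has a finite positive limit, and $m\alpha=m'\alpha'$.

Suppose that $m>m'$, so that $\alpha<\alpha'$, and take $n=m+1$. By (3),
$$\frac{\kappa_n(T)}{\rho(T)^{mn/2}}\longrightarrow G_m^n\sum_{g\text{ connected, }m\text{-regular}}\frac{I(g)}{g!}\mathbf t^{-\alpha g}.$$
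In the second model, the same limit is a combination of monomials $\mathbf t^{-\alpha'g}$ with $g$ being $m'$-regular. All exponent arrays have the same sum. The complete graph gives the first sum a nonzero term with all exponents equal to $\alpha$, and this term cannot occur in the second. This contradicts Lemma 4. The case $m<m'$ is excluded in the same way.

Hence $m=m'$, $\alpha=\alpha'$, and $\rho'/\rho\to b\in(0,\infty)$. Put $\hat\rho=\rho'/b$ and
$$J(g)=I(g)\prod_iG_{\deg i},\qquad J'(g)=I'(g)\prod_ib^{\deg i/2}G'_{\deg i}.$$
In Steps 2 and 3, graphs are connected and have minimum degree at least $m$. All other connected graphs with at least two vertices have $J=J'=0$. Define the *excess*
$$s(g)=\begin{cases}|g|-n+1,&m=1,\\|g|-mn/2,&m\ge2.\end{cases}$$
It is a nonnegative multiple of $1/2$, and $s(\theta_q)=q-m$.

We claim that $J=J'$. Suppose not, and let $N$ be the least excess of a graph on which they differ.

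*Step 2: $J=J'$ on simple graphs of excess $N$.* We first show that, at infinity,
$$\hat\rho=\rho\,\big(1+c\rho^N+o(\rho^N)\big),\tag{5}$$
where $c=0$ unless $N$ is a positive integer. For $N=0$ this is the choice of $b$. For $N>0$, put
$$V(r)=\sum_{q\ge m}\frac{J(\theta_q)}{q!}r^q,\qquad\widehat V(r)=\sum_{q\ge m}\frac{J'(\theta_q)}{q!}r^q.$$
Minimality of $N$ gives $V(r)-\widehat V(r)=c_1r^{m+N}+o(r^{m+N})$, with $c_1=0$ if $N$ is not an integer. By (4), $V(\rho)=\widehat V(\hat\rho)$, so
$$V(\hat\rho)-V(\rho)=c_1\rho^{m+N}+o(\rho^{m+N}).$$
Since $dV/dr$ is asymptotic to a positive multiple of $r^{m-1}$, the mean value theorem gives (5).

Let $g^*$ be simple, with excess $N$, $n$ vertices and $D$ edges. A graph on the same vertices has $|g|=D-N+s(g)$. Write $\rho_{ij}=\rho(Tt_{ij})$ and $\rho^g=\prod\rho_{ij}^{g_{ij}}$. By (3) and (5), equality of the cumulants reads
$$\sum_{s(g)\le N}\frac{\rho^g}{g!}\Big[J(g)-J'(g)-J'(g)\Big(c\sum_{i<j}g_{ij}\rho_{ij}^N+o(\rho(T)^N)\Big)\Big]=o(\rho(T)^D).$$
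The differences $J(g)-J'(g)$ vanish for $s(g)<N$. Dividing by $\rho(T)^D$ and letting $T\to\infty$ yields
$$\sum_{s(g)=N}\frac{J(g)-J'(g)}{g!}\mathbf t^{-\alpha g}=c\sum_{s(g)=0}\frac{J'(g)}{g!}\mathbf t^{-\alpha g}\sum_{i<j}g_{ij}t_{ij}^{-\alpha N}.\tag{6}$$
Every exponent array in (6) has sum $\alpha D$. Each nonzero term on the right has an exponent at least $2\alpha$, whereas the entries of $\alpha g^*$ are $0$ or $\alpha$. Lemma 4 gives $J(g^*)=J'(g^*)$.

*Step 3: removing multiple edges.* We construct a simple block with two terminals, whose insertion into an edge preserves the excess. Integrating out its other vertices defines an operator $X$. We need $X$ to be positive and injective, and the block's Hermite coefficients to be nonzero in both models.

Let $m=1$. Graphs of excess zero are trees, hence simple, so $N>0$ by Step 2. Fix $q\ge3$ with $G_q\ne0$. The star with $q$ leaves has excess zero, so $G_q'\ne0$ too. The block is one vertex, serving as both terminals, with $q-2$ leaves attached. Here $X$ is multiplication by the strictly positive function $(\int_KW(x,y)\,dy)^{q-2}$.

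Let $m\ge2$. Take two complete graphs, on $\{x,z_1,\dots,z_{m-1}\}$ and $\{y,w_1,\dots,w_{m-1}\}$, and join each $z_i$ to $w_i$. The terminals are $x$ and $y$. After insertion, every vertex of the block has degree $m$. The operator $X$ is symmetric, and
$$\langle h,Xh\rangle=\langle F,W^{\otimes(m-1)}F\rangle,\qquad F(\mathbf z)=\prod_{i<j}W(z_i,z_j)\int_Kh(x)\prod_iW(x,z_i)\,dx.$$
Tensor powers of $W$ are positive and injective. Thus the form is nonnegative, and it vanishes only if the continuous function $F$ is identically zero. Taking $z_1=\dots=z_{m-1}$ then gives $W^{[m-1]}h=0$, so $h=0$.

Among graphs of excess $N$ with $J\ne J'$, choose $g$ minimizing $\sum(g_{ij}-1)_+$. By Step 2 it has a multiple edge. Replace one copy of this edge by a chain of $j\ge1$ blocks, linked to each other and to the two endpoints by single edges. The new graph has excess $N$ and a smaller value of $\sum(g_{ij}-1)_+$. Hence $J$ and $J'$ agree on it.

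In the integral defining $J(g)$, this replacement changes one kernel $W$ into
$$W^{1/2}Y^jW^{1/2},\qquad Y=\omega W^{1/2}XW^{1/2},$$
where $\omega\ne0$ is the product of the vertex factors in one block. The same description holds for $J'$. The operator $Y$ is compact, self-adjoint and injective, and $W^{1/2}$ is Hilbert–Schmidt. Therefore $W^{1/2}p_k(Y)W^{1/2}\to W$ in Hilbert–Schmidt norm, in both models. Taking linear combinations and limits gives $J(g)=J'(g)$, a contradiction. The claim is proved.

*Step 4: conclusion.* Choose $q\ge3$ with $G_q\ne0$. The graph $\theta_q$ shows that $G_q'\ne0$. Proposition 1, with $c=|G_q|$ and $c'=b^{q/2}|G_q'|$, proves assertion 1.

Since $J(\theta_q)=J'(\theta_q)$ for every $q$, equation (4) gives $V(\rho(\tau))=V(\hat\rho(\tau))$ for all $\tau\ge0$. The nonzero series $V$ has nonnegative coefficients, so $\rho=\hat\rho$. Setting $\tau=0$ gives $b=1$, which proves assertion 2.

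Similarity gives $I'(g)=(|K'|/|K|)^nI(g)$. With $x_q=|K|G_q$ and $y_q=|K'|G_q'$, we thus have $\prod_ix_{\deg i}=\prod_iy_{\deg i}$ for every connected graph with at least two vertices. The graphs $\theta_q$ give $x_q^2=y_q^2$. For even $q\ge2$, the triangle with multiplicities $q/2$ gives $x_q=y_q$. For odd $p,q$, the complete bipartite graph gives $x_p^qx_q^p=y_p^qy_q^p$. Hence all nonzero odd coefficients differ by one common sign $\varepsilon$. Finally, the means give $x_0=y_0$. Thus $y_q=\varepsilon^qx_q$ for all $q$, which is assertion 3. ∎

## 4 Sojourn functionals

The two functionals studied in [11] are
$$M_T^{(1)}(u)=\int_0^T\!\!\int_K1_{\{Z(x,t)\ge u\}}\,dx\,dt,\qquad M_T^{(2)}(u)=\int_0^T\!\!\int_K1_{\{|Z(x,t)|\ge u\}}\,dx\,dt.$$
We allow any real $u$ in the first, and any $u>0$ in the second.

**Theorem 2.** *Under Conditions 1 and 2, with $d\ge2$, the law of $(M_T^{(i)}(u))_{T\ge0}$, for either $i=1$ or $i=2$, determines the dimension $d$, the body $K$ up to congruence, the level $u$, the function $\rho$, and the restriction of $S$ to $[0,\mathcal D(K)]$. Moreover, one rule, independent of the model, recovers these data almost surely from a single trajectory on $[0,\infty)$.*

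*Proof.* The two indicator functions are not a.e. polynomials, so Theorem 1 applies. Its third assertion forces $|K|=|K'|$ and $u=u'$. The similarity in its first assertion therefore has ratio one.

By Condition 1, the covariances of the Gaussian family $\{Z(x,t):x\in K\}$ tend to zero under time shifts. The unit time shift is thus mixing. By the ergodic theorem, almost surely,
$$\frac1L\sum_{k=0}^{L-1}\exp\Big(\mathrm i\sum_j\lambda_j(A_{k+s_j}-A_k)\Big)\longrightarrow\mathbb E\exp\Big(\mathrm i\sum_j\lambda_jA_{s_j}\Big),$$
simultaneously for all finite rational families $\lambda_j$ and $s_j\ge0$. These limits determine the law of the continuous process $A_T=M_T^{(i)}(u)$. ∎

**Remark 2.** A joint moment of order $n$ of sojourn functionals is the integral over $K^n$ of a bounded function of the mutual distances. For the bodies of Proposition 2, all joint moments of order at most $d$ therefore coincide. This holds for all times, all levels and every field satisfying Condition 1.

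## 5 Examples

### 5.1 Limit processes for separable covariance structures

We next ask how much of the geometry survives in the scaling limit. Put
$$Y_T(s)=\frac{A_{Ts}-\mathbb EA_{Ts}}{\sqrt{\operatorname{Var}A_T}},\qquad s\ge0.$$

**Theorem 3.** *Let two models satisfy Conditions 1 and 2, with $d,d'\ge2$, the same $\alpha$, and the same Hermite rank $m\ge3$, where $m\alpha<1$. If $Y_T$ and $Y_T'$ have a common limit in finite-dimensional distributions as $T\to\infty$, possibly along subsequences, then $(K,S)$ and $(K',S')$ are similar.*

*Proof.* By Karamata's theorem, the $m$th chaos component of $A_T$ has variance asymptotic to a positive multiple of $T^2\rho(T)^m$. As in the reduction theorem of [11], the higher components are negligible, since their variance is $O(T\int_0^T\rho^{m+1})=o(T^2\rho(T)^m)$. Hence the common limit $\mathcal R$ is also the limit of
$$\frac{c}{m!\,T\rho(T)^{m/2}}\int_0^{Ts}\!\!\int_KH_m(Z(x,t))\,dx\,dt$$
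for some $c\ne0$. By hypercontractivity, all moments converge. The diagram formula gives
$$\mathbb E\prod_{i=1}^n\mathcal R(s_i)=c^n\sum_{g\ m\text{-regular}}\frac{I(g)}{g!}\int_{\prod_i[0,s_i]}\prod_{i<j}|t_i-t_j|^{-\alpha g_{ij}}\,dt.\tag{7}$$
To justify the limit inside the integrals, note that $\rho(T|\tau|)/\rho(T)\to|\tau|^{-\alpha}$ in $L^m_{\rm loc}$. Indeed, convergence holds pointwise off zero, and the norms converge by Karamata's theorem. Finner's inequality [6] states that, for kernels $h_e$ on the edges of an $m$-regular graph, $|\int\prod_eh_e|\le\prod_e\|h_e\|_{L^m}$. This gives the required continuity.

Formula (7) also holds with $c'$ and $I'$. Differentiating in $s_1,\dots,s_n$ yields
$$\sum_{g\ m\text{-regular}}\frac{c^nI(g)-(c')^nI'(g)}{g!}\mathbf t^{-\alpha g}=0.$$
All exponents satisfy $\alpha g_{ij}\le\alpha m<1$, so every coefficient vanishes by Lemma 4. Proposition 1, with $|c|$ and $|c'|$, completes the proof. ∎

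**Remark 3.** For $m=1$ the limit is fractional Brownian motion and carries no information about $K$. For $m=2$ the graphs in (7) are unions of cycles. The moments of the Rosenblatt-type limit then involve $K$ only through the eigenvalues of $W$.

### 5.2 Non-separable covariance functions

Consider the Gneiting covariances of [11],
$$C(z,\tau)=\frac1{(1+a\tau^{2\alpha})^{\beta d/2}}\,\varphi\Big(\frac{z^{2\gamma}}{(1+a\tau^{2\alpha})^{\beta\gamma}}\Big),\qquad a>0,\quad\alpha,\beta,\gamma\in(0,1].\tag{8}$$
Here $\varphi(v)$ is either the Mittag-Leffler function $E_\nu(-v)$, $0<\nu\le1$, or $(1+cv)^{-\nu}$, $c,\nu>0$. In both cases $\varphi$ is analytic at zero and all its Taylor coefficients are nonzero.

Now $C(z,\tau)/C(0,\tau)\to1$ uniformly for bounded $z$. The leading term of each graph integral in (3) therefore involves only $|K|$, and the shape must be read from smaller terms.

**Theorem 4.** *Let $d\ge2$ and let $Z$ satisfy Condition 1 with covariance (8), where $\alpha\beta d<1$. If $\gamma=1$, assume also that $\alpha\beta(d+2)\ne1$. Let $G\in L^2(\phi)$ not be a.e. a polynomial. If two convex bodies give the same law of $(A_T)_{T\ge0}$, for this field and this $G$, then they are congruent. In particular, when the covariance and the level are known, one infinite trajectory of either sojourn functional almost surely determines $K$ up to congruence.*

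*Proof.* Put $s_0=\alpha\beta d$ and $\delta=2\alpha\beta\gamma$, so that $0<\delta\le s_0<1$. For each integer $h\ge1$, the Taylor and binomial series give
$$C(z,\tau)^h=\sum_{k,j\ge0}c_{hkj}\,z^{2\gamma k}\,\tau^{-(hs_0+k\delta+2\alpha j)},\qquad c_{1k0}\ne0.\tag{9}$$
The series converges absolutely and uniformly for bounded $z$ and large $\tau$.

Let $k_*=1$ if $s_0+\delta\ne1$, and $k_*=2$ otherwise. In the second case our assumption forces $\gamma<1$, so $\delta<s_0$ and $\delta<2\alpha$. The exponent $s_*=s_0+k_*\delta$ has two properties.

(a) The equation $hs_0+k\delta+2\alpha j=s_*$ with $h,k\ge1$ has only the solution $(h,k,j)=(1,k_*,0)$. This is immediate for $k_*=1$. For $k_*=2$ it follows from the two strict inequalities above.

(b) No number $s_*-l$, with $l$ a positive integer, belongs to $\{0\}\cup[s_0,\infty)$. For $k_*=1$ we have $0\ne s_*-1<s_0$. For $k_*=2$ we have $s_*-1=\delta\in(0,s_0)$. In both cases $s_*<2$.

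Choose $q\ge1$ with $G_q\ne0$, and put $n=q+1$. Substituting (9) into (3) gives an asymptotic expansion
$$\kappa_n(T)\sim\sum_eb_e(K)\,T^{-|e|}\,\mathbf t^{-e},\qquad |e|=\sum_{i<j} e_{ij}.$$
Every $e_{ij}$ lies in $\{0\}\cup[s_0,\infty)$, and only finitely many arrays have sum below any given bound. By uniqueness of asymptotic expansions, for every $L$,
$$\sum_{|e|=L}\big(b_e(K)-b_e(K')\big)\mathbf t^{-e}=0.\tag{10}$$

Given a simple graph $F$ on these $n$ vertices, let $e^F_{ij}=s_*$ on its edges and $e^F_{ij}=s_0$ elsewhere. By (b) and $0<s_0<1$, any array in (10) congruent to $e^F$ modulo integers dominates $e^F$ entrywise. If its sum is $|e^F|$, it equals $e^F$. Lemma 4 gives $b_{e^F}(K)=b_{e^F}(K')$.

Define $I$ by (1) with $W(x,y)=\|x-y\|^{2\gamma k_*}$. In (9), the exponent $s_0$ arises only from $(h,k,j)=(1,0,0)$. By (a), the only nonconstant coefficient at exponent $s_*$ is $c_{1k_*0}z^{2\gamma k_*}$. Therefore
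$$b_{e^F}(K)=G_q^n\,c_{1k_*0}^{|F|}\,c_{100}^{\binom n2-|F|}\,I(F)+\sum_{F_0\subsetneq F}c(F,F_0)I(F_0).$$
The sum runs over proper spanning subgraphs, and its coefficients do not depend on $K$. Induction on $|F|$ gives $I(F)=I'(F)$. The edgeless graph gives $|K|=|K'|$. Since $G$ is not a polynomial, $q$ can be arbitrarily large. Adding isolated vertices, we obtain $I=I'$ on all simple graphs.

We extend this to all graphs by induction on $\sum(g_{ij}-1)_+$. Replace one copy of a multiple edge by paths of length at least two, and use $Wp_k(W)\to W$ in Hilbert–Schmidt norm. The kernel $W$ separates points, so Lemma 1 gives a distance-preserving bijection from $K$ to $K'$. The statement about trajectories follows from the ergodic argument of Theorem 2. ∎

## 6 Discussion

The variance of a sojourn functional sees only the distance between two random points of the window. For the models above, cumulants at widely separated times recover the joint law of the distances between any number of points, and hence the window.

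Three questions remain open here. First, under Condition 2, the law of a quadratic functional involves only spectral data of $W$ and of the constant function. We do not know whether these data, or the Rosenblatt-type limit of [11] alone, determine $K$ for a given admissible covariance. Second, our proofs use regular variation or the explicit expansion (9), so they do not cover every covariance allowed in the reduction theorem of [11]. Third, the results concern an infinite observation period. They give no rate for estimating $K$ from a finite record.
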